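\documentclass[preprint]{elsarticle}
\usepackage{times}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\begin{frontmatter}
\title{On the Number of Turns of the Mean Shift Algorithm in the One-Dimensional Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean shift algorithm locates modes of a kernel density estimate by repeated weighted averaging. On the real line its convergence has been proved by showing that the iterates eventually move in one direction. We ask how many times they can change direction before that, for $n$ data points and a kernel with a convex, non-increasing, differentiable profile $k$. There are at most $n-1$ such turns. If the starting point is arbitrary, every heavy-tailed kernel, for example the Cauchy kernel, attains this bound for every $n$. Suppose also that $k$ is $C^2$ near the origin and $k''(0)>0$. Then every kernel that is not heavy-tailed allows only $O(\log\log n)$ turns, and a sequence started at a data point makes $O(\log n)$ turns whatever the tail. Both orders are attained. For the logistic kernel the worst case is $\log^*n+O(1)$. We also characterize the kernels that never turn and, under the same condition at the origin, those whose number of turns is bounded independently of $n$.
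\end{abstract}
\end{frontmatter}

\section{Introduction}
The mean shift algorithm of Fukunaga and Hostetler \cite{Fukunaga} searches for a mode of an estimated probability density function (pdf) by moving a point, again and again, to a weighted average of the data. Through the work of Cheng \cite{Cheng} and of Comaniciu and Meer \cite{meer}, it became a standard tool for clustering and image segmentation.

Most of its theory concerns convergence. For a convex profile, the estimated pdf does not decrease along the iterates \cite{meer}. The iterates themselves are known to converge when there are finitely many stationary points \cite{finite}, for the Epanechnikov kernel \cite{Huang}, for analytic and for sufficiently smooth subanalytic kernels with convex profiles \cite{YT1,YT2}, and for completely monotone profiles at large bandwidths \cite{Pal}. In one dimension, Aliyari Ghassabeh \cite{Ghassabeh} obtained convergence for differentiable, strictly convex, decreasing profiles. His method is to show that the sequence is monotone from some index $N$ on. The index comes from a limiting argument, which gives no information about the first $N$ steps.

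Monotonicity from the first step is known for special kernels. For the Gaussian kernel, consecutive shifts form an acute angle \cite{meer}, so on the line they have the same sign. More generally, Hendrickx \cite{Hendrickx} showed, in the setting of opinion dynamics, that weighted averaging on the line preserves order exactly when the weight function is log-concave. Common kernels such as the Cauchy and the logistic kernel do not have log-concave weights. For them we know of no earlier bound on the number of changes of direction, which we call \emph{turns}.

In this paper we count the turns in the worst case over data sets of size $n$, for convex, non-increasing, differentiable profiles. The index $N$ cannot be bounded, even for a fixed set of three points (Section~\ref{section4}). The number of turns, however, is at most $n-1$, and from a suitable starting point every heavy-tailed kernel makes exactly that many. For profiles that are non-degenerate at the origin there is a doubly exponential gap: a kernel that is not heavy-tailed makes $O(\log\log n)$ turns. For these profiles we also show that starting at a data point limits the count to $O(\log n)$, and we decide when the count is bounded. Finally, without any condition at the origin, we find the exact condition for having no turns.

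Section~\ref{section2} recalls the algorithm and defines the terms used above. The general results are proved in Section~\ref{section3}. Section~\ref{section4} treats particular kernels and shows that the bounds are sharp, and Section~\ref{section5} concludes.

\section{Mean shift algorithm}\label{section2}
Let $x_1,\ldots,x_n\in\mathbb{R}$ be the data, with repetitions allowed. Throughout the paper the kernel is proportional to $k(x^2)$, where the profile $k:[0,\infty)\to[0,\infty)$ is convex, non-increasing and differentiable, and $0<\int_{\mathbb{R}}k(x^2)\,dx<\infty$. Changing the bandwidth amounts to rescaling the data, so we take the bandwidth to be $1$. Put $g=-k'$ and
\[
w(r)=g(r^2)/g(0).
\]
The weight function $w$ is even, continuous, non-negative and non-increasing in $|r|$, and $w(0)=1$. Since $r^2g(r^2)\le k(0)$, we have $rw(r)\to0$ as $r\to\infty$. Conversely, any such $w$ with $\int r^2w(r)\,dr<\infty$ comes from the profile $k(x)=\int_x^\infty w(\sqrt u)\,du$. Define
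\[
W(y)=\sum_{i=1}^n w(x_i-y),\qquad m(y)=\frac{1}{W(y)}\sum_{i=1}^n x_i\,w(x_i-y).
\]
The mode estimate sequence starts at a point $y_1$ with $W(y_1)>0$ and continues by $y_{j+1}=m(y_j)$. A weighted mean minimizes the weighted sum of squared distances. Hence some point of positive weight is at least as close to $y_{j+1}$ as to $y_j$, and $W(y_j)>0$ for all $j$. To compare $m(y)$ with a point $z$ we use the sign of
\begin{equation}\label{phi}
\Phi(y,z)=\sum_{i=1}^n(x_i-z)\,w(x_i-y)=W(y)\big(m(y)-z\big).
\end{equation}

The sequence \emph{turns} at $j\ge2$ if $(y_j-y_{j-1})(y_{j+1}-y_j)<0$. In that case $y_{j-1}\to y_j$ is a \emph{turning step}, and $L_1,L_2,\ldots$ denote the lengths of the successive turning steps. For a fixed kernel, let $T(n)$ be the supremum of the number of turns over all data sets of size $n$ and all starting points. Let $T_0(n)\le T(n)$ be the same supremum when $y_1$ must be a data point.

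Turns are strict inequalities, and each iterate depends continuously on the data and on $y_1$. This has three consequences. First, repeated points can be moved apart without losing turns. Second, $T$ and $T_0$ are non-decreasing, because $rw(r)\to0$ makes the effect of a distant extra point arbitrarily small. Third,
\begin{itemize}
\item[($*$)] if a sequence makes $R$ turns for data with positive \emph{real} multiplicities, then $T_0(n)\ge R$ for some $n$.
\end{itemize}
To see ($*$), approximate the multiplicities by rationals, add $y_1$ with a small rational multiplicity, and clear denominators.

The tail of the kernel enters through
\[
q(\ell)=\sup\big\{w(s+\ell)/w(s):\ s\ge0,\ w(s)>0\big\},\qquad \ell\ge0.
\]
This function is non-increasing and satisfies $w(\ell)\le q(\ell)\le1$ and $q(\ell+\ell')\le q(\ell)q(\ell')$. Hence there are only two possibilities. Either $q\equiv1$, and we call the kernel \emph{heavy-tailed}, or $q(\ell)\le Ae^{-\lambda\ell}$ for some $A,\lambda>0$, and we call it \emph{light-tailed}. Any kernel with $w(r+1)/w(r)\to1$ is heavy-tailed, including the Cauchy and Student kernels.

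We call the kernel \emph{non-degenerate} if $k$ is $C^2$ on some interval $[0,\epsilon]$ and $k''(0)>0$. Constants implied by $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ depend only on the kernel. We write $\log^*n$ for the number of times the natural logarithm must be applied to $n$ to reach a value at most $1$.

\section{Turns of the mean shift algorithm in one dimension}\label{section3}
The problem is symmetric under reflection, so we state the lemmas for one direction only.

\begin{thm}\label{thm1}
For every kernel and every $n\ge2$, we have $T(n)\le n-1$ and $T_0(n)\le n-2$. If the kernel is heavy-tailed, then $T(n)=n-1$.
\end{thm}

\begin{proof}
The argument of \cite{Ghassabeh} splits the data into the points behind, inside and ahead of a step, and shows that a turn needs a point inside. The same splitting shows more: the first point inside becomes a barrier.

\begin{lem}\label{barrier}
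Let $a<b=m(a)$. Let $z$ be the smallest data point in $(a,b)$, or $z=b$ if there is none. Then $m(y)\ge z$ for all $y\in[a,b]$.
\end{lem}
\begin{proof}
Some data point $x\ge b$ has $w(x-a)>0$, so $W(y)>0$. Every data point $x$ satisfies
\[
(x-z)\,w(x-y)\ge(x-b)\,w(x-a).
\]
Indeed, if $x\ge b$, then $x-z\ge x-b\ge0$ and $w(x-y)\ge w(x-a)$. If $a<x<b$, the left side is non-negative and the right side is non-positive. If $x\le a$, then $0\le z-x\le b-x$ and $w(x-y)\le w(x-a)$. Summing gives $\Phi(y,z)\ge\Phi(a,b)=0$.
\end{proof}

Let $a\to b$ be a turning step with $a<b$. Since $m(b)<b$, the interval $(a,b)$ contains a data point, and the decreasing run that begins at $b$ stays in $[z,b]$. If this run ends with another turning step $a'\to b'$, then
\begin{equation}\label{nested}
a<z\le b'<a'\le b.
\end{equation}
Let $S_i$ be the set of indices of the data points strictly inside the $i$th turning step. The sets $S_i$ are non-empty, and (\ref{nested}) gives $S_1\supsetneq S_2\supsetneq\cdots$. Hence there are at most $|S_1|$ turns. If $a\to b$ is the first turning step, some data point lies in $[b,\infty)$, so $|S_1|\le n-1$. If $y_1$ is a data point, it is also excluded, because $y_1\le a$. This proves both upper bounds.

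By induction on the turns, (\ref{nested}) also shows that all iterates after $b$ lie in $[z,b]$. Applying this to the first turn, if there is one, we obtain
\begin{equation}\label{noreturn}
y_2<y_1\quad\Longrightarrow\quad y_j<y_1\ \text{ for all }j\ge2.
\end{equation}

For the lower bound we add turns one at a time at the beginning of the sequence.

\begin{lem}\label{extend}
Assume $w>0$ everywhere. Consider data with positive real multiplicities of total $n$, and a sequence with $y_2<y_1$ and at least $R$ turns. Let $D=\max_i|x_i-y_1|$. There is $\eta>0$ with the following property. If $M>0$, $\delta\ge1$ and $s\ge0$ satisfy
\begin{equation}\label{extcond}
M\delta\,w(\delta)\le\eta,\qquad M\delta\,w(s+\delta+D)\ge nD\,w(s),
\end{equation}
and the point $y_1+\delta$ is added with multiplicity $M$, then some sequence has at least $R+1$ turns.
\end{lem}
\begin{proof}
For $y\le y_1$ the new point changes each of $W(y)$ and $\Phi(y,y_1)$ by at most $\eta$. By (\ref{phi}), the new map $\tilde m$ tends to $m$ as $\eta\to0$, uniformly on compact subsets of $(-\infty,y_1]$. In view of (\ref{noreturn}), we can choose $\eta$ so that the new sequence from $y_1$ still begins by moving left and still has at least $R$ turns.

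Put $a=y_1-D-s$. The old points are at distance at least $s$ from $a$, so they contribute at least $-nDw(s)$ to $\Phi(a,y_1)$. The new point contributes $M\delta w(s+\delta+D)$. Therefore $\tilde m(a)\ge y_1>\tilde m(y_1)$, and $\tilde m(y_0)=y_1$ for some $y_0\in[a,y_1)$. The sequence started at $y_0$ has an additional turn at $y_1$.
\end{proof}

Let the kernel be heavy-tailed, which implies $w>0$. Take $M=1$, and take $\delta\ge\max\{1,2nD\}$ so large that $\delta w(\delta)\le\eta$. Since $q(\delta+D)=1$, there is $s\ge0$ with $w(s+\delta+D)\ge w(s)/2$. Then (\ref{extcond}) holds, so one more data point gives one more turn. Begin with a single data point and $y_1$ to its right, and reflect after each application of the lemma. This gives $T(n)\ge n-1$.
\end{proof}

The next theorem shows that, for non-degenerate kernels, a linear number of turns needs both a heavy tail and a free starting point.

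\begin{thm}\label{thm2}
Let the kernel be non-degenerate and $n\ge2$.
\begin{enumerate}[(i)]
\item If the kernel is light-tailed, then $T(n)\le\log_2\log n+O(1)$.
\item Whatever the tail, $T_0(n)\le4\log_2n+O(1)$.
\end{enumerate}
\end{thm}

\begin{proof}
We show that turning steps shrink geometrically and that a short turning step must be the last one. It then remains to bound $L_1$ or $L_2$.

\begin{lem}\label{recoil}
Let $a<y\le m(a)$ and $\ell=y-a$. Suppose that $\rho\ge0$ and
\begin{equation}\label{rho}
q(\ell)\,w(t)\le w(\ell-t)\qquad\text{whenever }\rho<t<\ell/2.
\end{equation}
Then $y-m(y)\le\rho$. In particular, $y-m(y)\le\ell/2$ for every kernel.
\end{lem}
\begin{proof}
Some data point $x\ge y$ has $w(x-a)>0$, so $W(y)>0$ and $q(\ell)\ge w(\ell)>0$. The inequality in (\ref{rho}) also holds for $t\ge\ell/2$, since then $|\ell-t|\le t$. We claim that for every $x$,
\[
q(\ell)\,(x-y+\rho)\,w(x-y)\ge(x-y)\,w(x-a).
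\]
For $x\ge y$ this follows from the definition of $q$. For $y-\rho\le x<y$ the left side is non-negative and the right side is non-positive. For $x=y-t$ with $t>\rho$, the left side is at least $-t\,q(\ell)w(t)\ge-t\,w(\ell-t)$, which is the right side. Summing over the data gives $q(\ell)\Phi(y,y-\rho)\ge\Phi(a,y)\ge0$.
\end{proof}

In the situation (\ref{nested}), Lemma~\ref{recoil} applies with $y=a'$ and $\ell\le b-a$. Thus
\begin{equation}\label{halving}
L_{i+1}\le L_i/2.
\end{equation}

\begin{lem}\label{short}
For a non-degenerate kernel there is $r_0>0$, independent of the data, such that no turning step of length at most $r_0$ is followed by another turning step.
\end{lem}
\begin{proof}
By non-degeneracy we can choose $\kappa,r_0>0$ such that $8\kappa r_0^2\le1$ and
\begin{equation}\label{bilip}
\kappa(t^2-s^2)\le w(s)-w(t)\le2\kappa(t^2-s^2)\qquad(0\le s\le t\le r_0).
\end{equation}
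Suppose that $a\to b$ and $a'\to b'$ are consecutive turning steps as in (\ref{nested}), with $L=b-a\le r_0$. Let $S=\{i:a<x_i<b\}$, and let $u>0$ be the average of $b-x_i$ over $S$.

Since $\Phi(a,b)=0$, we have
\[
W(a')(b'-b)=\Phi(a',b)-\Phi(a,b)=\sum_i(x_i-b)\big(w(x_i-a')-w(x_i-a)\big).
\]
The terms with $i\notin S$ are non-negative. A term with $i\in S$ is at least $-(b-x_i)(1-w(L))\ge-2\kappa L^2(b-x_i)$. Also $W(a')\ge|S|w(L)\ge|S|/2$. Hence
\begin{equation}\label{close}
b-b'\le4\kappa L^2u\le u/2.
\end{equation}

Now put $v_i=x_i-b'$ and $\ell=a'-b'$. The sequence turns at $b'$ and $\Phi(a',b')=0$, so
\[
0<\Phi(b',b')-\Phi(a',b')=\sum_iv_i\big(w(v_i)-w(v_i-\ell)\big).
\]
The terms with $i\notin S$ are non-positive. By (\ref{bilip}), a term with $i\in S$ equals $\theta_i\ell\,v_i(\ell-2v_i)$ for some $\theta_i\in[\kappa,2\kappa]$. It follows that $\sum_Sv_i^2<\ell\sum_S|v_i|$. By the Cauchy--Schwarz inequality, the average of $|v_i|$ over $S$ is less than $\ell\le b-b'$. Since $b-x_i=(b-b')-v_i$, we get $u<2(b-b')$, which contradicts (\ref{close}).
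\end{proof}

If a sequence has $R\ge2$ turns, then $L_{R-1}>r_0$. Together with (\ref{halving}), this gives
\begin{equation}\label{count}
R\le i+1+\max\{0,\log_2(L_i/r_0)\}\qquad(1\le i\le R).
\end{equation}

To prove (i), let $a\to b$ be the first turning step, with $a<b$. Put $r=\min_i|x_i-a|$ and $t_i=|x_i-a|-r$. Then $w(x_i-a)\le q(t_i)w(r)\le Ae^{-\lambda t_i}W(a)$. Splitting the following sum at $t_0=(2/\lambda)\log n$, we get
\[
b-a-r\le\sum_it_i\frac{w(x_i-a)}{W(a)}\le t_0+n\sup_{t>t_0}Ate^{-\lambda t}\le\frac2\lambda(\log n+A).
\]
The point $z$ in (\ref{nested}) is a data point, so $z\ge a+r$. Therefore
\begin{equation}\label{second}
L_2\le b-z\le\frac2\lambda(\log n+A),
\end{equation}
and (i) follows from (\ref{count}) with $i=2$.

To prove (ii), we use the ascent property: for a convex non-increasing profile, $\sum_ik((y_j-x_i)^2)$ is non-decreasing in $j$ \cite{meer,YT1}. If $y_1$ is a data point, this sum is at least $k(0)$. So for each $j$, some distance $r=|y_j-x_i|$ has $k(r^2)\ge k(0)/n$. Let $B=\int_0^\infty k(x^2)\,dx$ and $s=2Bn/k(0)$. By monotonicity, $k(s^2)\le B/s=k(0)/(2n)$. Hence $r<s$ and
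\[
\frac{k(0)}{2n}\le k(r^2)-k(s^2)\le g(0)\,w(r)\,s^2 .
\]
It follows that $1/W(y_j)\le1/w(r)=O(n^3)$. Every step therefore has length at most $n\sup_{t\ge0}tw(t)/W(y_j)=O(n^4)$, and (ii) follows from (\ref{count}) with $i=1$.
\end{proof}

We now identify the kernels with the fewest turns.

\begin{thm}\label{thm3}
Both statements below also hold with $T_0$ in place of $T$.
\begin{enumerate}[(i)]
\item $T(n)=0$ for all $n$ if and only if
\begin{equation}\label{nbu}
w(s+t)\le w(s)\,w(t)\qquad\text{for all }s,t\ge0.
\end{equation}
\item For a non-degenerate kernel, $\sup_nT(n)<\infty$ if and only if there are constants $C,\tau>0$ with
\begin{equation}\label{weaknbu}
w(s+t+\tau)\le C\,w(s)\,w(t)\qquad\text{for all }s,t\ge0.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
By ($*$), we have $\sup_nT(n)=\sup_nT_0(n)$, and we may use real multiplicities in the examples.

(i) If (\ref{nbu}) holds, then $q(\ell)w(t)\le w(\ell)\le w(\ell-t)$ for $0<t<\ell/2$. Lemma~\ref{recoil} with $\rho=0$ and $y=m(a)$ shows that no step is a turning step.

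Conversely, suppose $w(s+t)>w(s)w(t)$. Then $s$, $t$ and $w(s+t)$ are positive. For $0<\epsilon<s$, give the point $t$ multiplicity $\epsilon w(s-\epsilon)$ and the point $-\epsilon$ multiplicity $tw(s+t)$. Then $\Phi(-s,0)=0$, while
\[
\Phi(0,0)=\epsilon t\big(w(s-\epsilon)w(t)-w(s+t)w(\epsilon)\big)
\]
is negative for small $\epsilon$. So $-s\to0$ is a turning step.

(ii) Assume (\ref{weaknbu}), and choose $\rho\ge\tau$ with $Cw(\rho)\le1$. For $\rho<t<\ell/2$ and $s\ge0$,
\[
w(s+\ell)\le C\,w(\ell-t)\,w(s+t-\tau)\le C\,w(\ell-t)\,w(s).
\]
Hence $q(\ell)w(t)\le Cw(t)w(\ell-t)\le w(\ell-t)$. Lemma~\ref{recoil} gives $L_2\le\rho$, and (\ref{count}) bounds the number of turns.

Conversely, suppose (\ref{weaknbu}) fails for all $C$ and $\tau$. Then $w>0$ everywhere, since $w(\tau)=0$ would imply (\ref{weaknbu}). In the setting of Lemma~\ref{extend}, choose $s,t\ge0$ with
\[
w(s+t+D+1)>(nD/\eta)\,w(s)\,w(t).
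\]
Then $\delta=t+1$ and $M=nDw(s)/\big(\delta w(s+\delta+D)\big)$ satisfy (\ref{extcond}). The lemma can therefore be applied any number of times, and $T$ is unbounded.
\end{proof}

\textbf{Remarks}
\begin{enumerate}[(a)]
\item By Theorem~\ref{thm1}, every mode estimate sequence is eventually monotone, and being bounded it converges. This recovers the theorem of \cite{Ghassabeh} without strict monotonicity of $k$ or $g$, and without a separate discussion of data points that are stationary points of the estimated pdf.
\item Condition (\ref{nbu}) is the ``new better than used'' property of reliability theory \cite{Barlow}, with $w$ in the role of a survival function. It holds whenever $w$ is log-concave, which is the order-preserving case of \cite{Hendrickx}. The Gaussian, biweight and triweight kernels are examples.
\item Condition (\ref{weaknbu}) holds for every compactly supported kernel. It also holds for the Gaussian mixture $w(r)=0.9e^{-r^2}+0.1e^{-r^2/100}$, with $C=100$. For this mixture $w(6)>w(3)^2$, so turns occur but their number is bounded.
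\end{enumerate}

\section{Examples}\label{section4}
We begin with a small example. The Cauchy kernel has $k(x)=1/(1+x)$ and $w(r)=(1+r^2)^{-2}$. For the data $\{-200,0,10\}$ and $y_1=400$, direct calculation gives
\[
y_2\approx-12.34,\qquad y_3\approx0.856,\qquad y_4\approx0.0042 .
\]
The sequence turns twice, which is the most that three points allow.

The same data show that the \emph{time} of the last turn is unbounded. Since $m(-199)<-199$ and $m(y_2)>y_2$, there is a largest fixed point $p$ below $y_2$, and $m(y)>y$ on $(p,y_2]$. By continuity, each $y\in(p,y_2]$ has a preimage in $(p,y)$. So, with a suitable starting point, any number of increasing steps can precede the turning step $y_2\to y_3$.

The following theorem gives the growth of the number of turns for four kernels. Table~\ref{table1} summarizes the results.

\begin{thm}\label{thm4}
\begin{enumerate}[(i)]
\item For the Cauchy kernel, $T(n)=n-1$ and $T_0(n)=\Theta(\log n)$.
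\item For the logistic kernel $1/(e^x+2+e^{-x})$, both $T(n)$ and $T_0(n)$ equal $\log^*n+O(1)$.
\item There is a non-degenerate light-tailed kernel for which both $T(n)$ and $T_0(n)$ are $\Theta(\log\log n)$.
\item There is a compactly supported kernel with $T_0(n)=n-2$ for all $n\ge2$.
\end{enumerate}
\end{thm}

Parts (i) and (iii) show that both orders in Theorem~\ref{thm2} are attained. Part (iv) shows that the bound on $T_0$ in Theorem~\ref{thm1} is attained, and that non-degeneracy cannot be dropped from Theorem~\ref{thm2} or Theorem~\ref{thm3}(ii).

\begin{table}[ht]
\caption{Worst-case number of turns on $n$ data points.}\label{table1}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Kernel & Any start, $T(n)$ & Start at a data point, $T_0(n)$\\ \hline
Gaussian, biweight, triweight & $0$ & $0$\\ \hline
Compact support, non-degenerate & $O(1)$ & $O(1)$\\ \hline
Logistic & $\log^*n+O(1)$ & $\log^*n+O(1)$\\ \hline
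Kernel of Theorem~\ref{thm4}(iii) & $\Theta(\log\log n)$ & $\Theta(\log\log n)$\\ \hline
Cauchy & $n-1$ & $\Theta(\log n)$\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{proof}
The lower bounds on $T_0$ in (i)--(iii) come from one construction.

\begin{lem}\label{spiral}
Assume $w>0$ everywhere, and let $\alpha_1>\cdots>\alpha_J>0$ with $J\ge4$. Suppose that each consecutive pair $(\alpha,\beta)=(\alpha_j,\alpha_{j+1})$ satisfies $\alpha\ge4\beta$ and
\begin{equation}\label{scales}
w(2\beta)\ge300\,w(\alpha-\beta)\max\Big\{\frac\alpha\beta,\ \frac{w(\alpha-\beta)}{w(2\alpha)}\Big\}.
\end{equation}
Then $T_0(n)\ge J-3$ for all $n\ge35/w(2\alpha_1)^2$.
\end{lem}
\begin{proof}
Put $v_j=w(2\alpha_j)$ and, for $j<J$, put $u_j=w(\alpha_j-\alpha_{j+1})\ge v_j$. Define integers
\[
\mu_J=\lceil16/v_1\rceil,\qquad
\mu_j=\mu_{j+1}\max\Big\{2,\Big\lceil\frac{16\,\alpha_{j+1}u_j}{\alpha_jv_j}\Big\rceil\Big\},
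\]
and let $p_j=\mu_j\alpha_j$. By (\ref{scales}),
\begin{equation}\label{ratio}
\frac{16u_j}{v_j}\le\frac{p_j}{p_{j+1}}\le\frac{2\alpha_j}{\alpha_{j+1}}+\frac{16u_j}{v_j}\le\frac{v_{j+1}}{16u_j}.
\end{equation}
In particular, $p_j\ge16p_{j+1}$ and $p_{j+1}v_{j+1}\ge16p_ju_j\ge16p_jv_j$. Since $\mu_1v_1\ge16$, it follows that
\begin{equation}\label{sums}
\sum_{l>j}p_l\le\frac{p_j}{15},\qquad\sum_{l<j}p_lu_l\le\frac{p_jv_j}{15},\qquad\alpha_1\le\frac{p_jv_j}{16}.
\end{equation}

Let $a_j=(-1)^j\alpha_j$. For $j<J$, let $B_j$ be the closed interval with endpoints $a_j$ and $-a_{j+1}$. These intervals lie alternately to the left and to the right of the origin. The data consist of $\mu_j$ copies of $-a_j$ for each $j$, and one further point $s\in B_1$, which will be the starting point. By (\ref{ratio}), $\mu_j/\mu_{j+1}\le v_{j+1}/v_j$, so $\mu_1\le17/v_1^2$. The number of points is therefore at most $1+2\mu_1\le35/v_1^2$.

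Fix $j\le J-2$ and put $\sigma=(-1)^{j+1}$. In $\Phi(a_j,a_{j+1})$ we bound, in order, the copies of $-a_j$, the points of larger index, the points of smaller index, and $s$. Using $\sum_{l>j}\mu_l\le2\mu_{j+1}$, (\ref{ratio}) and (\ref{sums}), we get
\begin{align*}
\sigma\,\Phi(a_j,a_{j+1})&\ge\tfrac34p_jv_j-4p_{j+1}u_j-2\sum_{l<j}p_lu_l-2\alpha_1\\
&\ge p_jv_j\big(\tfrac34-\tfrac14-\tfrac2{15}-\tfrac18\big)>0 .
\end{align*}
In the same way, beginning with the copies of $-a_{j+1}$,
\begin{align*}
-\sigma\,\Phi(-a_{j+1},0)&\ge p_{j+1}-\sum_{l>j+1}p_l-\sum_{l\le j}p_lu_l-\alpha_1\\
&\ge p_{j+1}\big(1-\tfrac2{15}-\tfrac1{16}\big)>0 .
\end{align*}
Thus, for every $s\in B_1$, the map $m$ sends the two endpoints of $B_j$ to opposite sides of $B_{j+1}$.

We finish with the nested interval argument of one-dimensional dynamics (see \cite{LiYorke}), applied to the parameter $s$. Let $y_j(s)$ be the sequence started at $s$. Each $y_j$ is a continuous function of $s$. Put $I_1=B_1$. If $y_j$ maps a closed interval $I_j$ onto $B_j$, then $y_{j+1}(I_j)\supseteq B_{j+1}$, so $y_{j+1}$ maps some closed subinterval $I_{j+1}\subseteq I_j$ onto $B_{j+1}$. For $s\in I_{J-1}$, the iterates $y_1,\ldots,y_{J-1}$ alternate in sign, which gives $J-3$ turns. The lemma follows because $T_0$ is non-decreasing.
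\end{proof}

(i) The Cauchy kernel is heavy-tailed and non-degenerate, so only the lower bound on $T_0$ remains. For $r\ge1$ we have $r^{-4}/4\le w(r)\le r^{-4}$. If $\beta\ge1$ and $\alpha=1024\beta$, the left side of (\ref{scales}) is at least $\beta^{-4}/64$, and the right side is at most $4800\cdot1024^{-3}\beta^{-4}$. Lemma~\ref{spiral} with $\alpha_j=1024^{J-j}$ gives $J-3$ turns with $e^{O(J)}$ points.

(ii) The profile $k(x)=\sech^2(\sqrt x/2)$ is analytic near $0$, and
\[
w(r)=\frac2r\tanh\frac r2\,\sech^2\frac r2\asymp\frac{e^{-r}}{1+r}\qquad(r>0).
\]
The function $w$ is decreasing, $w(r)=1-r^2/3+O(r^4)$ near $0$, and $q(\ell)=O(e^{-\ell})$. So the kernel is non-degenerate and light-tailed. For $0<t<\ell/2$,
\[
q(\ell)\,w(t)/w(\ell-t)=O\big((1+\ell)e^{-2t}\big).
\]
Lemma~\ref{recoil} now gives $L_{i+1}\le\frac12\log(1+L_i)+O(1)$. This is at most $\log L_i$ as long as $L_i$ exceeds a certain constant. By (\ref{second}), $L_i$ falls below that constant within $\log^*n+O(1)$ turns, and (\ref{count}) gives $T(n)\le\log^*n+O(1)$.

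For the lower bound let $\alpha=e^{5\beta}$. The left side of (\ref{scales}) has order $e^{-2\beta}/\beta$, and the right side has order $e^{2\beta}/\alpha=e^{-3\beta}$. So Lemma~\ref{spiral} applies when $\alpha_J$ is a large constant and $\alpha_j=e^{5\alpha_{j+1}}$. It gives $J-3$ turns for all $n\ge n_J:=e^{5\alpha_1}$. Since $10e^{5\beta}\le e^{10\beta}$ for $\beta\ge1$, we have $\log^*n_J\le J+O(1)$. Choosing $J$ with $n_J\le n<n_{J+1}$ gives $T_0(n)\ge\log^*n-O(1)$.

(iii) Let $w=e^{-H}$, where
\[
H(r)=\tfrac65r^2\quad(0\le r\le1),\qquad H(r)=r\big(1+\tfrac15\cos(\pi\log_2r)\big)\quad(r\ge1).
\]
For $r>1$ we have $|H'(r)-1|\le\frac15\sqrt{1+(\pi/\log2)^2}<0.93$. Hence $w$ is the weight function of a non-degenerate light-tailed kernel, and Theorem~\ref{thm2} gives the upper bound. Let $\beta\ge1$ be a power of $16$ and $\alpha=16\beta$. Then
\[
H(2\beta)=0.1\alpha,\qquad H(2\alpha)=1.6\alpha,\qquad H(\alpha-\beta)\ge H(\alpha)-2\beta=1.075\alpha .
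\]
The left side of (\ref{scales}) is $e^{-0.1\alpha}$, and the right side is $O(e^{-0.55\alpha})$. So Lemma~\ref{spiral} applies with $\alpha_j=16^{J-j+j_0}$ for a fixed large integer $j_0$. It gives $J-3$ turns with $\exp(O(16^J))$ points.

(iv) For $l\ge1$ let $c_l=2^{-l^2}$ and $Z_l=[2c_{l+1},c_l]$. Put $w=1-2^{-l}$ on $Z_l$, $w(0)=1$ and $w=0$ on $[1,\infty)$, and interpolate linearly in the gaps.

The case $n=2$ is trivial. Fix $n\ge3$ and a large integer $p$. Below, $\sim$ means that the ratio tends to $1$ as $p\to\infty$. Take the $n-1$ points $\xi_l=\sigma_lc_l/4$ for $p\le l\le p+n-2$, where $\sigma_p=\sigma_{p+1}=1$ and the later signs alternate. The last data point is
\[
\xi_*=-\frac{1}{1-2^{-p}}\sum_l\xi_l\,w(\xi_l)\sim-c_p/4 .
\]
Then $|\xi_*|\in Z_p$, so $\sum_ix_iw(x_i)=0$. On the convex hull of the data we have $W(y)\sim n$, and
\begin{equation}\label{stair}
W(y)\,m(y)=\sum_ix_i\big(w(x_i-y)-w(x_i)\big).
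\end{equation}

Start at $y_1=\xi_p$. In (\ref{stair}), the point $\xi_p$ contributes $2^{-p}\xi_p$, the point $\xi_*$ contributes $0$, and the others contribute $O(c_{p+1})=o(2^{-p}c_p)$. So $y_2\sim2^{-p}\xi_p/n$.

Next suppose $|y|\sim2^{-l}|\xi_l|/n$, so that $c_{l+1}=o(|y|)$ and $|y|=o(c_l)$. For each of $x=\xi_*,\xi_p,\ldots,\xi_l$, the numbers $|x-y|$ and $|x|$ lie in the same interval of constancy of $w$, so these points contribute $0$. For $l'>l$ we have $|\xi_{l'}-y|\in Z_l$, so $\xi_{l'}$ contributes $-(2^{-l}-2^{-l'})\xi_{l'}$. Hence $m(y)\sim-2^{-l-1}\xi_{l+1}/n$ if $l<p+n-2$, and $m(y)=0$ if $l=p+n-2$.

By induction, for large $p$ the iterates $y_2,\ldots,y_n$ alternate in sign and $y_{n+1}=0$. The sequence turns at $j=3,\ldots,n$, that is, $n-2$ times.
\end{proof}

\section{Conclusion}\label{section5}
For a convex, non-increasing, differentiable profile, the one-dimensional mean shift sequence on $n$ data points changes direction at most $n-1$ times. With a free starting point, every heavy-tailed kernel attains this bound. For non-degenerate kernels the only alternative is $O(\log\log n)$ turns, and starting at a data point limits the count to $O(\log n)$. The absence of turns, and for non-degenerate kernels their boundedness, are decided by the inequalities (\ref{nbu}) and (\ref{weaknbu}). These are worst-case results, and the lower bounds use data spread over many scales. We have not studied the number of turns for random samples, or classified the light-tailed kernels that are degenerate at the origin.

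\end{document}
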